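# REVERSING THE TIMESCALES OF QO-TSP: A CRITERION FOR GLOBAL QUANTILE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

QO-TSP is a simultaneous perturbation algorithm that minimizes a quantile locally, with its quantile estimate updated on the faster of two timescales. We ask when the same recursion, with no noise added, finds the global minimum. We assume independent simulation runs, a twice continuously differentiable output c.d.f. with positive density on a fixed support, and a feasible region that is a box or a smooth convex body. Let $\alpha_k$, $\gamma_k$, and $c_k$ be the parameter step-size, quantile step-size, and perturbation size. Within a class of regular sequences, we prove that the algorithm converges in probability to the global minimum of every such problem if and only if $\alpha_k/c_k^2\to0$ and $(\alpha_k/c_k^2)\log(\alpha_k/\gamma_k)\to\infty$. The usual order of the timescales must therefore be reversed. If the global minimizer is unique, interior, and nondegenerate, and the c.d.f. is three times continuously differentiable near it, a second phase with a large enough step-size constant attains error $O_P(n^{-1/3})$ from $O(n)$ observations, without convexity.

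## 1 INTRODUCTION

Suppose that a simulation run at a parameter $\theta\in\Theta\subset\Re^d$ returns an output $Y(\theta)$ with unknown cumulative distribution function (c.d.f.) $F(\cdot;\theta)$ and density $f(\cdot;\theta)$. For a fixed level $\varphi\in(0,1)$, we wish to find

$$q^*=\min_{\theta\in\Theta}q(\theta),\qquad q(\theta)=\inf\{y:F(y;\theta)\ge\varphi\}.\tag{1}$$

A quantile need not be convex in $\theta$ even when the output is linear in $\theta$, so local minima are a basic difficulty in (1).

Stochastic approximation methods for (1) couple a parameter recursion with recursive quantile estimates. Hu et al. (2022) use direct gradient estimators, and Hu et al. (2025) use finite differences. Jiang, Heidergott, Hu, and Peng (2025) treat distortion risk measures, and Jiang, Heidergott, and Peng (2025) give a single-timescale method. The QO-TSP algorithm of Song et al. (2023) is especially simple. It compares three outputs per iteration with the current quantile estimate and follows a simultaneous perturbation estimate (Spall 1992) of the c.d.f. gradient. These methods come with local guarantees, and the rate $O(k^{-2/7})$ of QO-TSP assumes strong convexity. Global black-box methods such as that of Wang et al. (2021) instead fit a surrogate model to the accumulated data.

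For mean objectives, slowly decreasing noise makes gradient methods global (Chiang et al. 1987; Gelfand and Mitter 1991), and Hajek (1988) characterized the successful cooling schedules on finite state spaces. The closest idea to ours is due to Maryak and Chin (2001), who showed that the noise already present in simultaneous perturbation can do the annealing. A recent diffusion approximation obtains annealing from observation noise (arXiv:2612.19924). Ding et al. (2026) apply Langevin methods to conditional value-at-risk, which is a minimized expectation. These results concern noisy descent on one fixed function. QO-TSP climbs a function $F(q_k;\cdot)$ that moves with its own quantile estimate $q_k$, and the variance of its noise depends on that function.

We ask whether QO-TSP can anneal itself to the global minimum of (1). To our knowledge this has not been studied. For smooth problems, independent runs, and regular step-sizes (Assumptions A1–A3 below), we give a necessary and sufficient condition for it to do so on every problem. The role of inverse temperature is played by $\beta_k=4c_k^2/\alpha_k$. The condition is that $\beta_k\to\infty$ and that $\gamma_k/\alpha_k$ vanish faster than every exponential in $\beta_k$. Slow cooling does not compensate for the usual order $\alpha_k=o(\gamma_k)$. There is a single one-dimensional problem on which all regular, sublogarithmically cooled schedules with that order end in a wrong basin, from every starting point, with probability tending to one. Finally, for a unique nondegenerate interior minimizer and a locally $C^3$ c.d.f., a suitably tuned two-phase schedule improves the exponent $2/7$ to $1/3$ and dispenses with convexity. That rate holds in probability, whereas Song et al. bound the mean absolute error.

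Section 2 explains the annealing mechanism. Section 3 states and proves the results. Section 4 gives examples, and Section 5 concludes.

## 2 QO-TSP AS AN ANNEALING PROCEDURE

Let $\Delta_k\in\{-1,1\}^d$ be a random direction, $I_k^\pm=I\{Y(\theta_k\pm c_k\Delta_k)\le q_k\}$, and $\Pi_\Theta$ the Euclidean projection. The algorithm of Song et al. (2023) can be written as follows.

**QO-TSP**

*Step 0*: Select $q_0\in\Re$, $\theta_0\in\Theta$, and gain sequences $\{\alpha_k\}$, $\{\gamma_k\}$, $\{c_k\}$.

*Step 1*: For $k=0,1,\ldots$, compute

$$q_{k+1}=q_k+\gamma_k\big(\varphi-I\{Y(\theta_k)\le q_k\}\big),\tag{2}$$

$$\theta_{k+1}=\Pi_\Theta[\theta_k+w_k],\qquad w_k=s_k(I_k^+-I_k^-)\Delta_k,\qquad s_k=\frac{\alpha_k}{2c_k}.\tag{3}$$

We change nothing except the gains. Define

$$\beta_k=\frac{4c_k^2}{\alpha_k},\qquad a=F(1-F),\qquad \ell=\log\frac{F}{1-F}.$$

Then $s_k^2=\alpha_k/\beta_k$, $\beta_ks_k=2c_k$, and $\nabla F=a\nabla\ell$. Gradients are always taken in $\theta$.

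Let $\mathscr F_k$ be the history before iteration $k$. Given $\mathscr F_k$ and $\Delta_k$, the indicators $I^\pm_k$ are independent with means $F^\pm=F(q_k;\theta_k\pm c_k\Delta_k)$. Their difference has mean $2c_k\Delta_k^T\nabla F+O(c_k^2)$ and second moment $F^+(1-F^-)+F^-(1-F^+)=2a+O(c_k)$. Thus, under the assumptions of Section 3 and uniformly for $q_k$ in compact subsets of the support interval,

$$E[w_k|\mathscr F_k]=\alpha_k\big(\nabla F(q_k;\theta_k)+O(c_k)\big),\qquad E[w_kw_k^T|\mathscr F_k]=\frac{2\alpha_k}{\beta_k}\big(a(q_k;\theta_k)\,\mathrm{Id}+O(c_k)\big).\tag{4}$$

For a fixed threshold $y$, these moments correspond to the following generator and invariant probability measure on $\Theta$:

$$L_{y,\beta}u=\nabla F^T\nabla u+\frac a\beta\operatorname{tr}\nabla^2u=\frac a\beta\,e^{-\beta\ell}\operatorname{div}\big(e^{\beta\ell}\nabla u\big),\qquad \pi_{y,\beta}(d\theta)\propto\frac{e^{\beta\ell(y;\theta)}}{a(y;\theta)}\,d\theta.\tag{5}$$

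The rest of this section is informal motivation. By (5), the indicator noise anneals the log-odds of the event $\{Y(\theta)\le y\}$. If $q_k$ is nearly frozen while $\theta_k$ equilibrates, then $\theta_k$ concentrates where $F(q_k;\cdot)$ is globally largest. Recursion (2) then solves $\max_\theta F(y;\theta)=\varphi$, whose root is $q^*$. This last fact is the classical equivalence of quantile minimization and probability maximization (Kibzun and Kan 1996). Threshold comparisons also drive the stochastic ruler method for discrete problems (Yan and Mukai 1992).

If instead $q_k\approx q(\theta_k)$, the drift is $-f\nabla q$ and the noise level is constant. In one dimension the algorithm then anneals $\int f(q(\theta);\theta)q'(\theta)\,d\theta$. This function has the same local minimizers as $q$, but it may rank them differently. Moreover, equilibration takes time exponential in $\beta_k$, which suggests that $\gamma_k=o(\alpha_k)$ alone will not be enough.

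## 3 GLOBAL CONVERGENCE PROPERTIES OF QO-TSP

We use the following assumptions. As usual, $Y$ can be sampled at the perturbed points.

***A1.*** *(i) $\Theta$ has nonempty interior and is either a compact box or a compact convex set with $C^\infty$ boundary.*

*(ii) There are an open interval $\mathscr S$ and an open set $\mathscr N\supset\Theta$ such that $P(Y(\theta)\in\mathscr S)=1$ for $\theta\in\mathscr N$, and $F$ is twice continuously differentiable with $f>0$ on $\mathscr S\times\mathscr N$.*

***A2.*** *$\Delta_k$ is uniform on $\{-1,1\}^d$ and independent of $\mathscr F_k$. Given $\mathscr F_k$ and $\Delta_k$, the three outputs of iteration $k$ are independent.*

***A3.*** *(i) Each of the three gain sequences is deterministic and positive, tends to zero, and has ratio of successive terms $1+O(1/k)$.*

*(ii) For some $\eta>0$ and all large $k$, $k^{-1+\eta}\le\alpha_k\le k^{-\eta}$. Also $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.*

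*(iii) $\beta_k/\log k$ has a limit in $[0,\infty]$.*

The ratio condition and (iii) hold for products of powers of $k$ and its iterated logarithms. A3 imposes no order between $\alpha_k$ and $\gamma_k$. We will often use the following consequence of A3(i): over $k^{1-\eta/2}$ iterations before or after $k$, each gain changes by a factor $1+O(k^{-\eta/2})$.

**Theorem 1** Fix $\varphi\in(0,1)$ and gains satisfying A3, and assume A2. The following statements are equivalent.

(a) For every problem satisfying A1 and every initial point, $q(\theta_k)\to q^*$ in probability.

(b) The gains satisfy

$$\beta_k\to\infty\qquad\text{and}\qquad\frac1{\beta_k}\log\frac{\alpha_k}{\gamma_k}\to\infty.\tag{6}$$

Under (6), also $q_k\to q^*$ in probability. If (6) fails, then (a) fails for a one-dimensional location-scale problem with logistic noise.

Below, $C$ denotes a positive constant that may change between occurrences. It may depend on the problem, on the gain sequences, and on a fixed test function, but not on the iteration, the threshold, or $\beta$. We write $\pi(g)=\int g\,d\pi$.

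### 3.1 Global Convergence

We begin with a deterministic bound that will be applied to (2).

**Lemma 1** Let $x_{j+1}=x_j+\gamma_jh_j+e_j$ for $m\le j<n$. Suppose that $|x_{i+1}-x_i|\le\omega$ and $|\sum_{j=i}^{n-1}e_j|\le\omega$ for $m\le i<n$, and that $h_j\ge\rho>0$ whenever $x_j\le y$. Then

$$x_n\ge\min\Big\{y,\;x_m+\rho\sum_{j=m}^{n-1}\gamma_j\Big\}-2\omega.$$

*Proof.* If $x_j\le y$ for all $m\le j<n$, sum the recursion. Otherwise let $i<n$ be the last index with $x_i>y$. Then $x_{i+1}\ge y-\omega$, and we sum from $i+1$. ∎

Put $\xi_j=F(q_j;\theta_j)-I\{Y(\theta_j)\le q_j\}$. The martingale $\sum\gamma_j\xi_j$ is bounded in $L^2$, so

$$\omega_m:=\sup_{j\ge m}\gamma_j+\sup_{n>i\ge m}\Big|\sum_{j=i}^{n-1}\gamma_j\xi_j\Big|\to0\quad\text{w.p.1.}$$

For $y<q^*$ we have $\max_\Theta F(y;\cdot)<\varphi$. Applying Lemma 1 to $q_j$, and symmetrically to $-q_j$, gives

$$q^*\le\liminf_k q_k\le\limsup_k q_k\le\max_\Theta q\quad\text{w.p.1.}\tag{7}$$

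Fix a compact interval $J\subset\mathscr S$, of length $|J|$, whose interior contains $q(\Theta)$. By (7), $q_k\in J$ eventually w.p.1. So far we have used only A1–A3. Let $H$ be the difference between the maximum and minimum of $\ell$ on $J\times\Theta$.

We next bound the resolvent of (5), keeping track of $\beta$. Let $|\cdot|_r$ be the norm of the Hölder space $C^r(\Theta)$, with $|\cdot|_0$ the supremum norm. Let $\mathscr C(\theta)$ be the outward normal cone of $\Theta$ at $\theta$, and set

$$\mathscr D=\{u\in C^{5/2}(\Theta):\ \nu^T\nabla u(\theta)=0\text{ for all }\theta\in\Theta,\ \nu\in\mathscr C(\theta)\}.$$

This space is dense in $C(\Theta)$. It contains the cosine polynomials in the case of a box, and in the smooth case it contains the smooth functions that are constant along normals near the boundary. We use three standard facts.

- **(E1)** The map $u\mapsto u-\operatorname{tr}\nabla^2u$ is an isomorphism from $\mathscr D$ onto $C^{1/2}(\Theta)$ (Gilbarg and Trudinger 2001, Section 6.7).
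- **(E2)** For $u\in\mathscr D$, $|u|_{3/2}\le C(|\operatorname{tr}\nabla^2u|_0+|u|_0)$. This is the $W^{2,2d}$ estimate of Agmon et al. (1959) followed by Morrey's inequality.
- **(E3)** $|u|_1\le C|u|_{3/2}^{2/3}|u|_0^{1/3}$ (Hörmander 1976, Appendix A).

For a box, (E1) and (E2) follow from their periodic versions by even reflection across the faces.

**Lemma 2** Assume A1. Let $y\in J$, $\beta\ge1$, and $h>0$, and write $L=L_{y,\beta}$ and $\pi=\pi_{y,\beta}$.

(i) The map $\mathrm{Id}-hL:\mathscr D\to C^{1/2}(\Theta)$ has an inverse $R_h$, with $|R_hg|_0\le|g|_0$ and $LR_hg=(R_hg-g)/h$. If $g\in\mathscr D$, then $LR_hg=R_hLg$.

(ii) If $u\in\mathscr D$ and $Lu\in\mathscr D$, then $|u|_{5/2}\le C\beta^4(|u|_0+|Lu|_0+|L^2u|_0)$.

(iii) $\pi(R_hg)=\pi(g)$ and $\operatorname{Var}_\pi(R_hg)\le(1+h\lambda_\beta)^{-2}\operatorname{Var}_\pi(g)$, where $\lambda_\beta=e^{-H\beta}/(C\beta)$.

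*Proof.* (i) At a maximizer $\theta$ of $u\in\mathscr D$ we have $\nabla u(\theta)\in\mathscr C(\theta)$, so $\nabla u(\theta)=0$. The Hessian is therefore nonpositive along the tangent cone. That cone contains each coordinate vector or its negative, so $Lu(\theta)\le0$. The same argument at a minimizer gives $|u|_0\le|u-hLu|_0$.

The map $\mathrm{Id}-hL$ is a compact perturbation of $u\mapsto(ha/\beta)(u-\operatorname{tr}\nabla^2u)$, which is an isomorphism by (E1). It thus has Fredholm index zero, and being injective it is bijective. The two identities follow from $(\mathrm{Id}-hL)R_hg=g$ and $R_h(g-hLg)=g$.

(ii) We have $\operatorname{tr}\nabla^2u=\beta a^{-1}Lu-\beta\nabla\ell^T\nabla u$. By (E2), $|u|_{3/2}\le C\beta(|Lu|_0+|u|_1)$. By (E3) and Young's inequality,

$$|u|_{3/2}\le C\beta^3(|u|_0+|Lu|_0)\qquad\text{for all }u\in\mathscr D.$$

By (E1), $|u|_{5/2}\le C\beta(|Lu|_{1/2}+|u|_{3/2})$. Apply the displayed bound to both $u$ and $Lu$.

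(iii) For $u\in\mathscr D$, the divergence theorem gives $\pi(Lu)=0$ and $-\pi(uLu)=\beta^{-1}\pi(a\|\nabla u\|^2)$. The ratio of the largest to the smallest value of the density of $\pi$ is at most $Ce^{H\beta}$. Comparison with the Poincaré inequality for Lebesgue measure on $\Theta$, as in Holley and Stroock (1987), gives $-\pi(uLu)\ge\lambda_\beta\operatorname{Var}_\pi(u)$. For $u=R_hg$ it follows that $\pi(u)=\pi(g)$ and $\operatorname{Cov}_\pi(u,g)\ge(1+h\lambda_\beta)\operatorname{Var}_\pi(u)$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma shows that under (6) the parameter equilibrates before the threshold moves appreciably. Its proof is a resolvent version of the backward equation method for weak errors (Talay and Tubaro 1990).

**Lemma 3** Assume A1–A3 and (6). Let $T_k=e^{(H+1)\beta_k}$ and $m_k=k-\lceil T_k/\alpha_k\rceil$. Then $m_k/k\to1$, and $|q_k-q_{m_k}|$ is bounded by a deterministic sequence tending to zero. For each $g\in\mathscr D$ and all large $k$, on the event $\{q_{m_k}\in J\}$,

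$$\big|E[g(\theta_k)|\mathscr F_{m_k}]-\pi_{q_{m_k},\beta_k}(g)\big|\le C/\beta_k.$$

*Proof.* Write $\alpha,\beta,T,m$ for $\alpha_k,\beta_k,T_k,m_k$. By A3(i), $\gamma_k\ge k^{-C}$ for large $k$, so (6) implies $\beta=o(\log k)$. Hence $k-m\le k^{1-\eta/2}$ for large $k$. Put $\varepsilon=T\gamma_k/\alpha+k^{-\eta/4}$. By (6),

$$\beta^6T\varepsilon\to0.\tag{8}$$

For $m\le j\le k$, each of $|q_j-q_m|$, $c_j$, $s_j^{1/2}$, $\alpha$, $|\alpha_j/\alpha-1|$, and $|\beta_j/\beta-1|$ is at most $C\varepsilon$. From now on condition on $\mathscr F_m$, with $y=q_m\in J$, and write $L=L_{y,\beta}$ and $\pi=\pi_{y,\beta}$.

*One iteration.* Let $z_j=\theta_j+w_j-\theta_{j+1}$, which lies in $\mathscr C(\theta_{j+1})$. Both $\|z_j\|$ and $\|\theta_{j+1}-\theta_j\|$ are at most $\sqrt d\,s_j$. For $u\in\mathscr D$, let $\tilde u$ be its second-order Taylor polynomial at $\theta_j$. Expanding $\tilde u(\theta_{j+1}+z_j)$ and using $z_j^T\nabla u(\theta_{j+1})=0$, we get

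$$|u(\theta_{j+1})-\tilde u(\theta_j+w_j)|\le C|u|_{5/2}\big(s_j^{5/2}+s_j\|z_j\|\big).$$

Since $s_j^2\le C\alpha$, the moments (4) give

$$\big|E[u(\theta_{j+1})|\mathscr F_j]-u(\theta_j)-\alpha Lu(\theta_j)\big|\le C\varepsilon|u|_{5/2}\big(\alpha+E[\|z_j\|\,|\mathscr F_j]\big).\tag{9}$$

*Projections.* Let $\Theta$ contain the ball of radius $r$ about $\theta^\circ$. Then $z_j^T(\theta_{j+1}-\theta^\circ)\ge r\|z_j\|$, so

$$\|\theta_{j+1}-\theta^\circ\|^2+2r\|z_j\|\le\|\theta_j+w_j-\theta^\circ\|^2.$$

By (4), the conditional mean of the right side is at most $\|\theta_j-\theta^\circ\|^2+C\alpha$. Summing gives

$$\sum_{j=m}^{k-1}E[\|z_j\|\,|\mathscr F_m]\le CT.\tag{10}$$

*Backward recursion.* Define $u_k=R_{1/\beta}g$ and $u_j=R_\alpha u_{j+1}$ for $m\le j<k$. Since $|Lg|_0\le C$, Lemma 2(i) gives

$$Lu_k=R_{1/\beta}Lg\in\mathscr D,\qquad |u_k-g|_0\le C/\beta,\qquad |L^2u_k|_0\le C\beta.$$

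By backward induction, $Lu_j\in\mathscr D$ and $L^iu_j=R_\alpha L^iu_{j+1}$ for $i=0,1,2$. Thus $|u_j|_0+|Lu_j|_0+|L^2u_j|_0\le C\beta$, and Lemma 2(ii) gives $|u_j|_{5/2}\le C\beta^5$.

Now $u_{j+1}+\alpha Lu_{j+1}=u_j-\alpha^2L^2u_j$. Apply (9) with $u=u_{j+1}$, sum over $j$, and use (10) and (8). This yields

$$\big|E[g(\theta_k)|\mathscr F_m]-u_m(\theta_m)\big|\le C/\beta+C\beta^5T\varepsilon\le C/\beta.$$

*Equilibration.* By Lemma 2(iii), $\pi(u_m)=\pi(g)$ and

$$\operatorname{Var}_\pi(u_m)\le Ce^{-\lambda_\beta T}=C\exp\{-e^\beta/(C\beta)\}.$$

The function $u_m$ has Lipschitz constant at most $C\beta^5$. If $|u_m-\pi(g)|$ exceeded $1/\beta$ somewhere, it would exceed $1/(2\beta)$ on a subset of $\Theta$ of volume at least $\beta^{-6d}/C$. The variance would then be at least $\beta^{-6d-2}e^{-H\beta}/C$, which is impossible for large $\beta$. Hence $|u_m-\pi(g)|_0\le1/\beta$. ∎

*Proof of Theorem 1, (b) implies (a).* Set $\bar F(y)=\max_\Theta F(y;\cdot)$ and $G(y,\theta)=\bar F(y)-F(y;\theta)\in[0,1]$. Note that $\bar F(q^*)=\varphi$ and $\bar F(y)>\varphi$ for $y>q^*$.

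The log-odds function has slope at least 4. So $G(y,\theta)>\delta$ implies that $\ell(y;\theta)$ is at least $4\delta$ below its maximum over $\Theta$. The set where $\ell(y;\cdot)$ is within $2\delta$ of that maximum has volume bounded below, uniformly in $y\in J$. Therefore

$$\sup_{y\in J}\pi_{y,\beta}(G(y,\cdot))\to0\qquad\text{as }\beta\to\infty.$$

The family $\{G(y,\cdot):y\in J\}$ is compact in $C(\Theta)$, so it can be approximated to any accuracy by finitely many members of $\mathscr D$. Lemma 3 and (7) then give $E[G(q_{m_k},\theta_k)]\to0$. Since $q_k-q_{m_k}\to0$, uniform continuity gives $E[G_k]\to0$, where $G_k=G(q_k,\theta_k)$.

Write (2) as

$$q_{j+1}=q_j+\gamma_j(\varphi-\bar F(q_j))+\gamma_j(G_j+\xi_j).$$

Fix $y>q^*$ and put $\rho=\bar F(y)-\varphi$. For large $k$, let $i$ be the largest index with $\sum_{j=i}^{k-1}\gamma_j\ge|J|/\rho$. These sums are bounded and $i\to\infty$, so $\sum_{j=i}^{k-1}\gamma_jG_j\to0$ in mean. On $\{q_i\in J\}$, Lemma 1 applied to $-q_j$ gives

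$$q_k\le y+2\omega_i+2\sum_{j=i}^{k-1}\gamma_jG_j.$$

Together with (7), this proves that $q_k\to q^*$ in probability.

Consequently $F(q_k;\theta_k)=\bar F(q_k)-G_k\to\varphi$, and so $F(q^*;\theta_k)\to\varphi$, in probability. For each $\delta>0$, $F(q^*;\cdot)$ is bounded away from $\varphi$ on the compact set $\{q\ge q^*+\delta\}$. Hence $q(\theta_k)\to q^*$ in probability. ∎

### 3.2 Necessity of the Step-Size Conditions

The counterexamples have $\Theta=[0,14]$ and

$$Y(\theta)=Q(\theta)+\frac{X-x_\varphi}{v(\theta)},\tag{11}$$

where $X$ is standard logistic and $x_\varphi=\log(\varphi/(1-\varphi))$. Then A1 holds, $q=Q$, and $\ell(y;\theta)=x_\varphi+v(\theta)(y-Q(\theta))$.

Given $D\ge1$, choose a smooth $Q\ge0$ on $\Re$, with $B:=\sup|Q'|<\infty$, such that:

- $Q$ vanishes only at $1/2$, $Q\ge5$ on $[1,10]$, and $Q\ge1$ on $[10,14]$;
- $Q'=-D$ near $[2,3]$ and $Q'=D$ near $[4,5]$;
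- $Q=5$ on $[6,10]$, $Q'\le0$ on $[10,13]$, and $Q'=-1$ near $[11,12]$.

Here "near" means on a neighborhood. Given $K\ge2$, let $v$ be smooth and nondecreasing, with $v=1$ on $(-\infty,7]$ and $v=K$ on $[8,\infty)$. Put $\delta=1/\max v'$. The constant $B\ge D$ does not depend on $K$.

The construction is a ratchet. The well in $[3,4]$ holds the parameter long enough to raise $q_k$ to about 5 or more. At such thresholds, the change of scale on $[7,8]$ is no obstacle to moving right. Beyond it the output noise is small, which makes the climb back over $[11,12]$ very unlikely.

**Theorem 2** Assume A2 and A3, with $\beta_k\to\infty$ and $\beta_k=o(\log k)$. For $M\ge0$, take problem (11) with $D=2M+2$ and $K=226B$. From every initial point,

$$P\big(q(\theta_k)\ge q^*+1\big)\to1$$

along any subsequence on which $\gamma_k\ge\alpha_ke^{-M\beta_k}$.

The problem does not depend on the gains. The case $M=0$ covers all such schedules with $\alpha_k=o(\gamma_k)$.

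We first record an exact identity. In one dimension $w_j=\pm s_j$ with conditional probabilities

$$p_j^\pm=F(q_j;\theta_j\pm c_j)\big(1-F(q_j;\theta_j\mp c_j)\big),$$

and $w_j=0$ otherwise. Let $b_j$ be the average of $\partial_\theta\ell(q_j;\cdot)$ over $[\theta_j-c_j,\theta_j+c_j]$. Then $p_j^+/p_j^-=e^{2c_jb_j}=e^{\beta_js_jb_j}$. So for every real $t$,

$$E[e^{tw_j}|\mathscr F_j]=1+p_j^-\big(1-e^{-ts_j}\big)\big(e^{(t+\beta_jb_j)s_j}-1\big).\tag{12}$$

Since $\partial_\theta\ell=v'(y-Q)-vQ'$, for large $j$ and any value of $q_j$ we have

$$b_j=D\ \text{ if }\theta_j\in[2,3],\qquad b_j=-D\ \text{ if }\theta_j\in[4,5],\qquad b_j=K\ \text{ if }\theta_j\in[11,12].\tag{13}$$

Also, for large $j$,

$$b_j\ge-B\quad\text{if }\theta_j\le12\text{ and either }\theta_j\notin(6,9)\text{ or }q_j\ge5-\delta.\tag{14}$$

*Proof of Theorem 2.* Take $k$ large in the subsequence, and set

$$\alpha=\alpha_k,\quad\beta=\beta_k,\quad\lambda=2B\beta,\quad\Lambda=e^{14\lambda},\quad n=\lceil\Lambda^4/\alpha\rceil,\quad m=k-n.$$

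Since $n\le k^{1-\eta/2}$, the gains on $[m,k]$ are within a factor $1+o(1)$ of their values at $k$.

*Step 1: the threshold.* Let $\rho=\varphi-\max_{[1,10]}F(5-\delta/2;\cdot)>0$ and $N=\lceil2|J|/(\rho\gamma_k)\rceil$. Then $\alpha N\le Ce^{M\beta}\le\Lambda$. Call an index $j\ge m$ *good* if both of the following hold:

- $q_j\in J$;
- if $j\ge m+N$ and $\theta_{j-N},\ldots,\theta_{j-1}\in(1,10)$, then $q_j\ge5-\delta$.

By Lemma 1, all indices in $[m,k]$ are good on the event that $\omega_m\le\delta/4$ and $q_j\in J$ for all $j\ge m$. The probability of this event tends to one.

We now modify the process. From the first index that is not good, or from $k$ if that comes earlier, use the threshold 5 in place of $q_j$ in (3). After $k$, freeze the gains. With probability tending to one this does not change $\theta_k$. In the modified process every index $j\ge m$ is good. In particular $p_j^-\ge1/C$ and $|b_j|\le C$. Also $\beta s_j\to0$ and $\beta^2s_j^2=\alpha\beta(1+o(1))$, uniformly in $j\ge m$.

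*Step 2: passage.* Suppose $\theta_j\le12$ and $b_j\ge-B$. Projection can then only increase the iterate, and (12) with $t=\lambda$ gives

$$E[e^{\lambda\theta_{j+1}}|\mathscr F_j]\ge e^{\lambda\theta_j}(1+\alpha\beta/C)\ge e^{\lambda\theta_j}+\alpha.$$

Since $e^{\lambda\theta}\le\Lambda$ on $\Theta$, optional stopping has two consequences. First, a run of such iterations has expected length at most $\Lambda/\alpha$. Second, suppose the run starts at or above $x+1$, with $x\ge0$, and stops on leaving an interval $(x,x')$. Then it exits on the right with probability at least $(e^{\lambda(x+1)}-e^{\lambda x})/\Lambda\ge1/\Lambda$.

*Step 3: confinement.* Let $(x,A)$ be $(3,D)$ or $(12,K)$, and let $g(\theta)=\cosh(A\beta(x-\theta)_+/2)$. We claim that

$$E[g(\theta_{j+1})|\mathscr F_j]\le g(\theta_j)+C\alpha\beta\qquad\text{whenever }\theta_j\ge x-1.$$

If $\theta_j>x-s_j$, then $g(\theta_j)\ge1$ and $g(\theta_{j+1})\le\cosh(A\beta s_j)\le1+C\alpha\beta$. Otherwise $b_j=A$ by (13), and we split $g$ into its two exponentials. By (12) with $t=-A\beta/2$, the mean of the larger one does not increase. The smaller one is at most $1/2$, and by (12) with $t=A\beta/2$ its mean increases by at most $C\alpha\beta$. This proves the claim.

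Starting at or above $x$, the probability of falling below $x-1$ within $n'$ iterations is therefore at most

$$C(1+\alpha\beta n')e^{-A\beta/2}.\tag{15}$$

The mirror image of this bound, with $A=D$, applies to crossing $[4,5]$ upward. So an iterate in $[3,4]$ stays in $[2,5]$ for $N$ iterations with probability at least $1-C\beta e^{-\beta}\ge1/2$.

*Step 4: repeated trials.* Starting at time $m$, run successive trials of the following form.

1. Wait until $\theta_j\notin(1,10)$. If then $\theta_j\ge10$, go to stage 4.
2. Wait until $\theta_j\ge3$. At that time $\theta_j\in[3,4]$.
3. Wait until $\theta_j\notin(1,10)$. If then $\theta_j\le1$, the trial fails.
4. Wait until $\theta_j\notin(9,12)$. The trial succeeds if $\theta_j\ge12$ and fails otherwise.

By (14), Step 2 applies throughout stages 2 and 4. Because all indices are good, it also applies in stages 1 and 3 after their first $N$ iterations. Given the past, a trial thus has expected length at most $6\Lambda/\alpha$.

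By Steps 2 and 3, stage 3 ends on the right with probability at least $1/(2\Lambda)$, and stage 4 does so with probability at least $1/\Lambda$. The expected time to reach $[12,14]$ is therefore at most $12\Lambda^3/\alpha$. By Markov's inequality, that interval is reached by time $k$ with probability at least $1-12/\Lambda$.

By (15), the probability of then falling below 11 within $n$ iterations is at most

$$C\beta\Lambda^4e^{-K\beta/2}=C\beta e^{-B\beta}\to0.$$

Hence $P(\theta_k\ge11)\to1$. On $[11,14]$ we have $q\ge1=q^*+1$. ∎

*Proof of Theorem 1, (a) implies (b).* Suppose that (6) fails. By A3(iii), one of the following three cases occurs.

*Case 1: $\beta_k\to\infty$ and $\beta_k=o(\log k)$.* Then $\log(\alpha_k/\gamma_k)\le M\beta_k$ infinitely often for some $M\ge0$, and Theorem 2 applies.

*Case 2: $\beta_k\ge\epsilon\log k$ for some $\epsilon>0$ and all large $k$.* Take (11) with $D=1$, $K=\max\{2,4/\epsilon\}$, and $\theta_0=13$. Note that $s_k\to0$.

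Suppose that $i$ is large and $\theta_i\in[11.5,12]$. Put $t=-K\epsilon\log i$. By (12) and (13), $e^{t\theta_j}$, $j\ge i$, is a supermartingale until $\theta_j$ leaves $[11,12]$. The exit is therefore on the left with probability at most $e^{t/2}\le i^{-2}$.

For large $k_0$, any path from $\theta_{k_0}=13$ to a point below 11 contains such an exit for some $i>k_0$. Its conditional probability is at most $\sum_{i>k_0}i^{-2}<1$. With positive probability the first $k_0$ increments $w_j$ all vanish. Hence $P(\theta_k\ge11\text{ for all }k)>0$, and (a) fails.

*Case 3: $\beta_k$ is bounded along a subsequence.* Take (11) with $D=1$, but with $v\equiv1$. If (a) held, then $\theta_k\to1/2$ in probability. Since $p_k^+\ge1/C$ when $q_k\in J$, this forces $s_k\to0$.

Let $g$ be smooth, compactly supported in $(0,14)$, and equal to $(\theta-1/2)^2$ near $1/2$. For large $j$, projection does not affect $g(\theta_{j+1})$. Also $p_j^+-p_j^-=O(c_j)$, uniformly in $q_j$. Taylor's formula gives

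$$\begin{aligned}E[g(\theta_{j+1})-g(\theta_j)]&=O(\alpha_j)E|g'(\theta_j)|+\tfrac12s_j^2E[(p_j^++p_j^-)g''(\theta_j)]+O(s_j^3)\\&\ge s_j^2/C-o(\alpha_j).\end{aligned}$$

For $k$ in the subsequence, sum this over the next $\lceil s_k^{-2}\rceil=O(1/\alpha_k)$ iterations. On that range $s_j/s_k\to1$ and $\alpha_j=O(s_j^2)$. Thus $E[g(\theta_j)]$ increases by at least $1/(2C)$, contradicting $E[g(\theta_j)]\to0$. ∎

### 3.3 Rate of Convergence

Under (6) the temperature decreases very slowly, so final accuracy is better obtained by changing the gains partway through the run. Following a Langevin phase by a local phase is a familiar device; see Kontoyiannis and Meyn (2026). Here both phases use (2)–(3).

***B1.*** *Problem (1) has a unique global minimizer $\theta^*$, which is interior and has $\nabla^2q(\theta^*)$ positive definite. The c.d.f. is three times continuously differentiable near $(q^*,\theta^*)$.*

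**Theorem 3** Assume A1, A2, and B1. Run QO-TSP for $2n$ iterations. In the first $n$, use fixed gain sequences satisfying A3 and (6). For $0\le j<n$, use

$$\alpha_{n+j}=\gamma_{n+j}=\frac{\kappa_n}{j+\sqrt n},\qquad c_{n+j}=\alpha_{n+j}^{1/6}.$$

There is a problem-dependent constant $\kappa^*$ such that, if $\kappa^*\le\kappa_n\le\log n$ for all large $n$, then

$$\|\theta_{2n}-\theta^*\|+|q_{2n}-q^*|=O_P\big((\kappa_n/n)^{1/3}\big).$$

*Proof.* Put $x_j=(q_{n+j}-q^*,\theta_{n+j}-\theta^*)$ and $\epsilon_j=\kappa_n/(j+\sqrt n)$. By Theorem 1, $x_0\to0$ in probability. For large $n$ and $x_j$ in a small fixed neighborhood of zero, no projection occurs. A third-order expansion in (3) then gives

$$E[x_{j+1}-x_j|\mathscr F_{n+j}]=\epsilon_j\big(h(x_j)+O(\epsilon_j^{1/3})\big),\qquad\|x_{j+1}-x_j\|^2\le C\epsilon_j^{5/3},$$

where $h=(\varphi-F,\nabla F)$ in the shifted coordinates. Differentiating $F(q(\theta);\theta)=\varphi$ twice shows that $h(0)=0$ and that the Jacobian of $h$ at zero is

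$$\begin{pmatrix}-f&0\\ \nabla f&-f\,\nabla^2q\end{pmatrix},$$

evaluated at $(q^*,\theta^*)$. Its eigenvalues are negative. Hence there are a positive definite matrix $W$ and constants $\mu,r>0$ such that $x^TWh(x)\le-\mu x^TWx$ whenever $x^TWx\le r$.

Let $V_j=x_j^TWx_j$. Taking $r$ small and using Young's inequality, we obtain on $\{V_j\le r\}$

$$E[V_{j+1}|\mathscr F_{n+j}]\le(1-\mu\epsilon_j)V_j+C_1\epsilon_j^{5/3},\tag{16}$$

with $C_1$ independent of $n$ and $j$. Let $\tau$ be the first $j$ with $V_j>r$. Since $\sum_j\epsilon_j^{5/3}\le C\kappa_n^{5/3}n^{-1/3}\to0$, optional stopping gives

$$P(\tau\le n)\le P(V_0>r)+r^{-1}\Big(E[V_0I\{V_0\le r\}]+C_1\sum_j\epsilon_j^{5/3}\Big)\to0.$$

Take $\kappa^*=2/\mu$. Then $(\epsilon_{j+1}/\epsilon_j)^{2/3}\ge1-\mu\epsilon_j/2$, and induction in (16) yields

$$E[V_jI\{\tau>j\}]\le\frac{2C_1}{\mu}\epsilon_j^{2/3}+r\prod_{i<j}(1-\mu\epsilon_i).$$

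At $j=n$ the product is at most $\exp\{-2\sum_{i<n}(i+\sqrt n)^{-1}\}\le1/n$. Markov's inequality completes the proof. ∎

A large constant $\kappa_n$ gives the rate $n^{-1/3}$. The choice $\kappa_n=\log\log n$ loses only a factor $(\log\log n)^{1/3}$ and requires no knowledge of the problem. The exponent $1/3$ matches the minimax lower bound for three times differentiable functions observed in Gaussian noise (Chen 1988; Polyak and Tsybakov 1990), a special case of (1). Our upper bound is for each fixed problem, and we do not claim uniformity over a class.

## 4 EXAMPLES

Table 1 applies the results to four schedules satisfying A3. The first has the exponents used by Song et al. (2023). The other three share the slow cooling $\beta_k=4\sqrt{\log k}$ and differ only in $\gamma_k$. The entries follow from the proofs above; no simulations are reported.

Table 1: Behavior of QO-TSP under A1 and A2.

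| $\alpha_k$ | $c_k$ | $\gamma_k$ | Outcome |
|---|---|---|---|
| $k^{-0.99}$ | $k^{-1/7}$ | $k^{-4/7}$ | Can be trapped with positive probability (Case 2) |
| $k^{-3/4}$ | $k^{-3/8}(\log k)^{1/4}$ | $k^{-2/3}$ | Wrong basin with probability tending to one (Theorem 2, $M=0$) |
| $k^{-3/4}$ | $k^{-3/8}(\log k)^{1/4}$ | $k^{-3/4}/\log k$ | Wrong basin with probability tending to one (Theorem 2, $M=1$) |
| $k^{-3/4}$ | $k^{-3/8}(\log k)^{1/4}$ | $k^{-1}$ | Global convergence on every problem (Theorem 1) |

The third row shows that $\gamma_k=o(\alpha_k)$ is not sufficient. Also, since (6) requires $\beta_k\to\infty$ and $\beta_k=o(\log k)$, no schedule made of pure powers satisfies it.

The independence in A2 cannot be dropped. Consider (11) with $v\equiv1$, and use the same $X$ in both perturbed runs, as in the common random number variant of Song et al. Every nonzero increment then points toward the perturbed point with the smaller value of $Q$. For large $k$, no leftward move from $[11,12]$ is possible. Under (6) we have $s_k\to0$, and any fixed number of initial increments vanish with positive probability. An iterate started at 13 therefore stays in $[11,14]$ forever with positive probability. Common random numbers can help the local search while removing the noise that the global search needs.

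## 5 CONCLUSIONS

The indicator noise of QO-TSP anneals the log-odds of the output c.d.f. For smooth problems, independent runs, and regular gains, this gives global convergence on every problem exactly when (6) holds. The order of timescales used for local convergence must then be reversed, by a margin that exceeds every exponential in the inverse temperature.

The guarantees are asymptotic and hold in probability. The equilibration time in our proof is exponential in $\beta_k$, so the budget at which Theorem 3 takes effect may be very large. Two questions remain open: the exact step-size threshold for an individual problem, in the manner of Hajek's critical depth, and the practical choice of gains for a finite budget.

## REFERENCES

Agmon, S., A. Douglis, and L. Nirenberg. 1959. "Estimates Near the Boundary for Solutions of Elliptic Partial Differential Equations Satisfying General Boundary Conditions. I". *Communications on Pure and Applied Mathematics* 12(4):623–727.

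arXiv:2612.19924. 2026. "SDE Approximation of Zeroth-Order Stochastic Gradient Descent: Finite-Time Error Bound and Long-Time Agreement". Preprint.

Chen, H. 1988. "Lower Rate of Convergence for Locating a Maximum of a Function". *Annals of Statistics* 16(3):1330–1334.

Chiang, T.-S., C.-R. Hwang, and S.-J. Sheu. 1987. "Diffusion for Global Optimization in $R^n$". *SIAM Journal on Control and Optimization* 25(3):737–753.

Ding, Y., S. Sabanis, and Y. Zhang. 2026. "Non-asymptotic Analysis of SGLD with Discontinuous Stochastic Gradients: A New Route to Portfolio CVaR Minimization". *arXiv:2611.00578*.

Gelfand, S. B., and S. K. Mitter. 1991. "Recursive Stochastic Algorithms for Global Optimization in $R^d$". *SIAM Journal on Control and Optimization* 29(5):999–1018.

Gilbarg, D., and N. S. Trudinger. 2001. *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer.

Hajek, B. 1988. "Cooling Schedules for Optimal Annealing". *Mathematics of Operations Research* 13(2):311–329.

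Holley, R., and D. Stroock. 1987. "Logarithmic Sobolev Inequalities and Stochastic Ising Models". *Journal of Statistical Physics* 46:1159–1194.

Hörmander, L. 1976. "The Boundary Problems of Physical Geodesy". *Archive for Rational Mechanics and Analysis* 62:1–52.

Hu, J., Y. Peng, G. Zhang, and Q. Zhang. 2022. "A Stochastic Approximation Method for Simulation-Based Quantile Optimization". *INFORMS Journal on Computing* 34(6):2889–2907.

Hu, J., M. Song, and M. C. Fu. 2025. "Quantile Optimization via Multiple-Timescale Local Search for Black-Box Functions". *Operations Research*. doi:10.1287/opre.2022.0534.

Jiang, J., B. Heidergott, J. Hu, and Y. Peng. 2025. "Stochastic Approximation Methods for Distortion Risk Measure Optimization". *arXiv:2510.04563*.

Jiang, J., B. Heidergott, and Y. Peng. 2025. "Quantile-Boosted Stochastic Approximation". In *Proceedings of the 2025 Winter Simulation Conference*.

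Kibzun, A. I., and Y. S. Kan. 1996. *Stochastic Programming Problems with Probability and Quantile Functions*. Chichester: Wiley.

Kontoyiannis, I., and S. Meyn. 2026. "Fast PAC Global Optimization via Restarted Langevin: Exploration, Exploitation, and Degenerate Cooling". *arXiv:2609.06196*.

Maryak, J. L., and D. C. Chin. 2001. "Global Random Optimization by Simultaneous Perturbation Stochastic Approximation". In *Proceedings of the 2001 Winter Simulation Conference*.

Polyak, B. T., and A. B. Tsybakov. 1990. "Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization". *Problems of Information Transmission* 26(2):126–133.

Song, M., J. Hu, and M. C. Fu. 2023. "Simultaneous Perturbation-Based Stochastic Approximation for Quantile Optimization". In *Proceedings of the 2023 Winter Simulation Conference*.

Spall, J. C. 1992. "Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation". *IEEE Transactions on Automatic Control* 37(3):332–341.

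Talay, D., and L. Tubaro. 1990. "Expansion of the Global Error for Numerical Schemes Solving Stochastic Differential Equations". *Stochastic Analysis and Applications* 8(4):483–509.

Wang, S., S. H. Ng, and W. B. Haskell. 2021. "A Multilevel Simulation Optimization Approach for Quantile Functions". *INFORMS Journal on Computing* 34(1):569–585.

Yan, D., and H. Mukai. 1992. "Stochastic Discrete Optimization". *SIAM Journal on Control and Optimization* 30(3):594–612.
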